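\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Relationship between MP and DPP for Risk-Sensitive Control in $\R^n$: At Most $n$ Exceptional Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We consider risk-sensitive control of a diffusion in $\R^n$ driven by a scalar Brownian motion. The control set is compact and the costs are bounded. The data are continuous in time and have bounded Lipschitz derivatives of orders one and two in the state. Dong and Shi related the adjoint processes to the right time jets of the value function at almost every time along an optimal trajectory. We prove that, for an explicit version of their Hamiltonian, almost surely this relation holds at all but at most $n$ times. The number $n$ is optimal: we construct problems whose time superjet is empty at $n$ prescribed times, with a diffusion coefficient that is H\"older continuous in time of every order below $1/2$. If the diffusion coefficient is H\"older in time of an order above $1/2$, and the drift and running cost are H\"older in time of any positive order, then the value function is Lipschitz in time, locally uniformly in the state, and no such example exists.

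\section{Introduction}

The \emph{maximum principle} (MP) describes an optimal trajectory through adjoint processes, and the \emph{dynamic programming principle} (DPP) describes it through the value function $V$. When $V$ is not smooth, the two descriptions are linked by inclusions for the jets of $V$. For controlled diffusions these inclusions are due to Zhou \cite{Z90,Z91}; see also \cite[Chapter 5]{YZ99}. They were extended to recursive costs by Nie et al.\ \cite{NSW17}, to fully coupled forward-backward systems by Hu et al.\ \cite{HJX20}, and to stochastic partial differential equations by Stannat and Wessels \cite{SW}.

Dong and Shi \cite{DS} recently treated the risk-sensitive problem, in which the state satisfies
\begin{equation}\label{state}
dX(s)=b(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s),\qquad X(t)=x\in\R^n,
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(t,x;u(\cdot))=\mu^{-1}\log\E\exp\Big\{\mu\int_t^Tf(s,X(s),u(s))ds+\mu h(X(T))\Big\},\qquad\mu>0.
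\end{equation}
Along an optimal trajectory $\bar X$, they obtain a relation in the state variable for every time $s$. In the time variable they obtain
\begin{equation}\label{ae}
[-\HH_1(s),\infty)\subseteq D^{1,+}_{t+}V(s,\bar X(s)),\qquad
D^{1,-}_{t+}V(s,\bar X(s))\subseteq(-\infty,-\HH_1(s]]
\end{equation}
for almost every $s$, where $\HH_1$ is a Hamiltonian built from the adjoint processes. The time relations in the works above are also almost everywhere statements. We know of no earlier bound on the exceptional set beyond its having measure zero.

Part of this restriction is a matter of choosing a version, because $\HH_1$ is defined only almost everywhere. But the superjet may also be empty, and then no choice helps. Indeed, the coefficients in \cite{DS} are merely continuous in time, and the classical estimate makes $V$ only $\frac12$-H\"older in time. The Lipschitz estimates in time of Buckdahn et al.\ \cite{BCQ10,BHL12} assume coefficients that are Lipschitz in time.

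We determine how far ``almost every $s$'' can be improved under the assumptions of \cite{DS}.

(1) For an explicit version of $\HH_1$, almost surely \eqref{ae} holds for all $s\in[t,T)$ with at most $n$ exceptions. The only possible exceptions are the times at which the rank of a Gramian of the noise increases. After the Gramian has become invertible, the joint relation in time and state holds at every $s<T$ (Theorem \ref{thm1}).

(2) The bound $n$ is attained for every $n$ and $\mu$. The superjet can be empty at any $n$ prescribed times, while $\sigma$ obeys any given concave modulus of continuity in time that is not $O(\sqrt r)$ (Theorem \ref{thm2}).

(3) The exponent $\frac12$ in this example is the threshold. If $\sigma$ is $\alpha$-H\"older in time with $\alpha>\frac12$, and $b,f$ are H\"older in time, then $V$ is Lipschitz in time, locally uniformly in $x$. For $\alpha<\frac12$, it is H\"older in time with the optimal exponent $\frac12+\alpha$ (Theorem \ref{thm3}). Compared with \cite{BCQ10,BHL12}, this uses less regularity in time and more in the state.

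The proofs borrow three ideas. We shift the Brownian motion and compensate by a change of measure, as in Bismut's approach to the Malliavin calculus \cite{B81}. We test the resulting second variation with impulses, as is done in singular control and for dissipative systems \cite{JS71,W72}. For (3), we apply the Brownian time change of \cite{BCQ10} at each dyadic scale.

Sections 2 and 3 fix the setting and recall the facts that we use. Section 4 states the results, Section 5 constructs the example, and Section 6 concludes. Theorems \ref{thm1} and \ref{thm3} are proved in the Appendix.

\emph{Notations.} We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, and intervals of matrices refer to the usual order on $\mathbb S^n$. The letter $C$ denotes constants whose value may vary. Time arguments are omitted when they are clear.

\section{Problem statement and preliminaries}

\subsection{Problem formulation}

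Fix $T>0$, $\mu>0$ and a nonempty compact set $U\subset\R^d$. An element of $\mathcal U^w[t,T]$ consists of a complete probability space $(\Omega,\F,\PP)$, a scalar Brownian motion $W$ on $[t,T]$, and a $U$-valued process $u(\cdot)$ that is progressively measurable for the augmented filtration $\{\F_s\}$ of $W$. The following are Assumptions 1, 2 and 4 of \cite{DS}.

\medskip\noindent
{\bf Assumption 1.} The maps $b,\sigma:[0,T]\times\R^n\times U\to\R^n$ are uniformly continuous, and Lipschitz in $x$ uniformly in $(s,u)$.

\smallskip\noindent
{\bf Assumption 2.} The real functions $f$ and $h$ are bounded, uniformly continuous, and uniformly Lipschitz in $x$.

\smallskip\noindent
{\bf Assumption 3.} The first and second $x$-derivatives of $b,\sigma,f,h$ exist, are bounded, and are uniformly Lipschitz in $(x,u)$.

\medskip\noindent
{\bf Problem (RS).} Minimize \eqref{cost} over $\mathcal U^w[t,T]$, with $X$ given by \eqref{state}.

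\medskip
The infimum is denoted by $V(t,x)$, and $V(T,\cdot)=h$. For $s<T$, its right superjets are
\begin{align*}
D^{1,+}_{t+}V(s,y)&=\{a\in\R:\ V(s+\delta,y)\le V(s,y)+a\delta+o(\delta)\text{ as }\delta\downarrow0\},\\
D^{1,2,+}_{t+,x}V(s,y)&=\{(a,\xi,A)\in\R\times\R^n\times\mathbb S^n:\ V(s+\delta,y+z)\le V(s,y)+a\delta+\ip\xi z\\
&\hspace{35mm}+\tfrac12\ip{Az}z+o(\delta+|z|^2)\text{ as }(\delta,z)\to0,\ \delta\ge0\}.
\end{align*}
Reversing the inequalities defines the subjets $D^{1,-}_{t+}V$ and $D^{1,2,-}_{t+,x}V$.

\subsection{Equivalent problem with a terminal cost}\label{mayer}

Adjoin the coordinate $X^0(s)=\int_t^sf(r,X(r),u(r))dr$ to the state. The enlarged state has drift $(b,f)$ and diffusion coefficient $(\sigma,0)$. Choose $\chi\in C_c^\infty(\R)$ with $\chi(x^0)=e^{\mu x^0}$ for $|x^0|\le T\|f\|_\infty$, and put $\Psi(x,x^0)=\chi(x^0)e^{\mu h(x)}$. Then $\Psi$ has bounded derivatives up to order two, and
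\begin{equation}\label{v}
v(t,x):=e^{\mu V(t,x)}=\inf_{\mathcal U^w[t,T]}\E\,\Psi(X(T),X^0(T)).
\end{equation}

\section{MP and DPP}

Fix $(t,x)\in[0,T)\times\R^n$, and let $\bar u$ be an optimal control with state $\bar X$. A bar over a coefficient, or over one of its derivatives, means evaluation at $(s,\bar X(s),\bar u(s))$. Let
\[
Y(s)=\mu^{-1}\log\E\Big[\exp\Big\{\mu\int_s^T\bar f\,dr+\mu h(\bar X(T))\Big\}\Big|\F_s\Big].
\]
This bounded process satisfies $dY=-(\bar f+\frac\mu2Z^2)ds+Z\,dW$ for a process $Z$.

The first lemma is the classical dynamic programming theory \cite[Chapter 4, Section 3]{YZ99} applied to \eqref{v}. See also Moon \cite{M21}.

\begin{mylem}\label{dpp}
Under Assumptions 1--3, $V$ is bounded and continuous, and $V(s,\bar X(s))=Y(s)$ for all $s\in[t,T]$, a.s. Let $s\in[t,T]$ and $z\in\R^n$, and let $X'$ solve the state equation on $[s,T]$ with control $\bar u$ and $X'(s)=\bar X(s)+z$. Then
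\[
e^{\mu V(s,\bar X(s)+z)}\le\E\Big[\exp\Big\{\mu\int_s^Tf(r,X',\bar u)dr+\mu h(X'(T))\Big\}\Big|\F_s\Big]\quad\text{a.s.}
\]
\end{mylem}

The adjoint equations of \cite{DS} can be written as
\begin{equation}\label{adj}
\begin{aligned}
dp&=-F_1ds+q\,dW,&p(T)&=h_x(\bar X(T)),\\
dP&=-F_2ds+Q\,dW,&P(T)&=h_{xx}(\bar X(T)),
\end{aligned}
\end{equation}
where, with $\pi=q+\bar\sigma_x^\top p$,
\begin{align*}
F_1&=\bar b_x^\top p+\bar\sigma_x^\top q+\bar f_x+\mu Z\pi,\\
F_2&=\bar b_x^\top P+P\bar b_x+\bar\sigma_x^\top P\bar\sigma_x+\bar\sigma_x^\top Q+Q\bar\sigma_x+\mu Z(\bar\sigma_x^\top P+P\bar\sigma_x+Q)+\mu\pi\pi^\top\\
&\quad+\bar f_{xx}+\sum_{i=1}^n\big[p_i\bar b^i_{xx}+(q_i+\mu Zp_i)\bar\sigma^i_{xx}\big].
\end{align*}
The second lemma is due to Hu et al.\ \cite{HJX22}. See \cite[Lemmas 2.2 and 3.3]{DS} for this formulation.

\begin{mylem}\label{mom}
Under Assumptions 1--3, \eqref{adj} has a unique solution such that $p$ is bounded and the random variables $\sup_s|P(s)|$ and $\int_t^T(Z^2+|q|^2+|Q|^2)ds$ have moments of all orders. The processes $P$ and $Q$ are $\mathbb S^n$-valued.
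\end{mylem}

Along the optimal pair, the Hamiltonian in \eqref{ae} is
\begin{equation}\label{H1}
\HH_1=\ip p{\bar b}+\bar f+\ip q{\bar\sigma}+\frac\mu2Z^2-\frac12\ip{P\bar\sigma}{\bar\sigma}.
\end{equation}

\begin{mydef}
A time $s\in[t,T)$ is \emph{singular} for a path of $\bar X$ if $D^{1,+}_{t+}V(s,\bar X(s))=\emptyset$.
\end{mydef}

At a singular time, the first inclusion in \eqref{ae} fails for every real number in place of $\HH_1(s)$. The joint superjet is then empty as well.

\section{Main results}

We first define the exceptional times. Let $\Phi$ solve $d\Phi=\bar b_x\Phi\,ds+\bar\sigma_x\Phi\,dW$ with $\Phi(t)=I$. It is invertible, and $\sup_s(|\Phi|+|\Phi^{-1}|)$ has all moments. Put
\begin{equation}\label{gram}
\eta=\Phi^{-1}\bar\sigma,\qquad\Gamma(s)=\int_t^s\eta\eta^\top dr,\qquad
\tau_i=\inf\{s:\operatorname{rank}\Gamma(s)\ge i\}\wedge T,\quad1\le i\le n.
\end{equation}
The $\tau_i$ are stopping times. We write $\mathcal N=\{\tau_1,\dots,\tau_n\}$.

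Next we choose the version of $\HH_1$. The lower right average
\[
\HH_1^-(s)=\liminf_{\delta\downarrow0}\frac1\delta\int_s^{s+\delta}\HH_1(r)dr\in[-\infty,\infty],\qquad s<T,
\]
is progressively measurable, since the filtration is right continuous. Define $\HH_1^*$ by requiring $\arctan\HH_1^*$ to be the optional projection of $\arctan\HH_1^-$. Thus $\HH_1^*$ is optional, and
\begin{equation}\label{version}
\HH_1^*(\theta)=\HH_1^-(\theta)\quad\text{a.s.\ on }\{\theta<T\},\text{ for every stopping time }\theta.
\end{equation}
By the theorems of Lebesgue and Fubini, $\HH_1^*=\HH_1$ almost everywhere on $[t,T)\times\Omega$. The following theorem therefore contains \eqref{ae}.

\begin{mythm}\label{thm1}
Let Assumptions 1--3 hold, and let $\bar u$ be optimal for Problem (RS). Almost surely, the following statements hold for every $s\in[t,T)\setminus\mathcal N$.

{\rm(i)} $\HH_1$ is essentially bounded on a neighborhood of $s$ in $[t,T]$, and $\HH_1^*(s)$ is finite.

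{\rm(ii)} The time jets satisfy
\[
[-\HH_1^*(s),\infty)\subseteq D^{1,+}_{t+}V(s,\bar X(s)),\qquad
D^{1,-}_{t+}V(s,\bar X(s))\subseteq(-\infty,-\HH_1^*(s)].
\]

{\rm(iii)} If $s>\tau_n$, then
\begin{gather*}
[-\HH_1^*(s),\infty)\times\{p(s)\}\times[P(s),\infty)\subseteq D^{1,2,+}_{t+,x}V(s,\bar X(s)),\\
D^{1,2,-}_{t+,x}V(s,\bar X(s))\subseteq(-\infty,-\HH_1^*(s)]\times\{p(s)\}\times(-\infty,P(s)].
\end{gather*}
In particular, almost every optimal path has at most $n$ singular times.
\end{mythm}

For instance, if $n=1$ and $\sigma$ never vanishes, then $\tau_1=t$ and (iii) holds on all of $(t,T)$.

\begin{Remark}
The main difficulty is to bound the term $\ip q{\bar\sigma}$ in \eqref{H1}, since $q$ is a priori only square integrable in time. In the risk-neutral case, the one-sided bound $\ip{P\bar\sigma-q}{\bar\sigma}\ge0$ is known \cite{YZ99,SW}. We need a bound on the other side. We obtain it by showing that, outside $\mathcal N$, the projection of $\Phi^\top(P\bar\sigma-q)$ onto the range of $\Gamma$ is locally essentially bounded.
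\end{Remark}

The next theorem shows that all $n$ exceptions can occur. By a \emph{modulus} we mean a continuous, nondecreasing, concave function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$.

\begin{mythm}\label{thm2}
Let $n\ge1$, $\mu>0$ and $0\le s_1<\dots<s_n<T$. Let $\varpi$ be a modulus with $\limsup_{r\downarrow0}\varpi(r)/\sqrt r=\infty$. There is a problem satisfying Assumptions 1--3, with $b=0$, $h=0$, $f$ independent of time, $\sigma=\sigma(s)$ and
\[
|\sigma(s)-\sigma(s')|\le\varpi(|s-s'|),
\]
that has the following properties.

{\rm(i)} An optimal control exists for $(t,x)=(0,0)$. For every such control, $\tau_i=s_i$ for all $i$, and almost surely the set of singular times is exactly $\{s_1,\dots,s_n\}$.

{\rm(ii)} If $\varpi(r)=r^\alpha$ with $0<\alpha<\frac12$, then $V(\cdot,\bar X(s_i))$ is not H\"older continuous at $s_i$ of any order greater than $\frac12+\alpha$.
\end{mythm}

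Taking $\varpi(r)=\sqrt{r\log(1/r)}$ near zero gives one example in which $\sigma$ is H\"older of every order below $\frac12$. To show that this exponent cannot be raised, we introduce one more condition.

\medskip\noindent
{\bf Assumption 4.} There are $\alpha\in(0,1]$, $\gamma\in[0,1]$ and $L>0$ such that, for all arguments,
\begin{align*}
|\sigma(s,x,u)-\sigma(s',x,u)|&\le L(1+|x|)|s-s'|^\alpha,\\
|(b,f)(s,x,u)-(b,f)(s',x,u)|&\le L(1+|x|)|s-s'|^\gamma.
\end{align*}
For $\gamma=0$, the second inequality already follows from Assumptions 1 and 2.

\begin{mythm}\label{thm3}
Let Assumptions 1--4 hold. For each $N>0$ there is $C_N$ such that, for $|x|\le N$ and $s,s'\in[0,T]$,
\[
|V(s,x)-V(s',x)|\le
\begin{cases}
C_N|s-s'|^{\frac12+\alpha}&\text{if }\alpha<\frac12,\\
C_N|s-s'|&\text{if }\alpha>\frac12\text{ and }\gamma>0.
\end{cases}
\]
In the second case $D^{1,+}_{t+}V$ is nonempty everywhere on $[0,T)\times\R^n$, so there are no singular times.
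\end{mythm}

Theorem \ref{thm3} does not require an optimal control to exist. By Theorem \ref{thm2}(ii), its exponent $\frac12+\alpha$ is optimal.

\section{An example}

This section proves Theorem \ref{thm2}. In the example the noise comes in short bursts, separated by much longer pauses. During a pause the running cost creates a concave corner of $V$ at the origin. The preceding burst acts on this corner and changes the value by much more than the duration of the burst.

\medskip\noindent{\bf Example 5.1.}
Put $s_{n+1}=T$, and take $0<\delta_0<\min\{1,\min_i(s_{i+1}-s_i)\}$. The hypothesis on $\varpi$ allows us to choose $\delta_k>0$, $k\ge1$, successively with
\begin{equation}\label{dk}
\delta_k\le\tfrac14\delta_{k-1}^{\,k},\qquad\frac{\varpi(\delta_k)}{\sqrt{\delta_k}}\ge\frac k{\delta_{k-1}}.
\end{equation}
Let $O=\bigcup_{k\ge1}(\delta_k/2,\delta_k)$ and $\varsigma(r)=\frac12\varpi(\operatorname{dist}(r,\R\setminus O))$. Define
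\[
U=\{-1,1\}^n,\quad b=0,\quad\sigma_i(s)=\varsigma(s-s_i),\quad f(x,u)=\sum_{i=1}^nu_i\arctan x_i,\quad h=0.
\]
Assumptions 1--3 hold. Since $\varpi$ is subadditive, each $\sigma_i$ has modulus $\varpi/2$. The $\sigma_i$ have disjoint supports, so $\sigma$ has modulus $\varpi$.

The state does not depend on the control. Hence $u_i=-\operatorname{sgn}X_i$, with $\operatorname{sgn}0=1$, minimizes the cost on every path. The coordinates of $X$ use disjoint increments of $W$ and are therefore independent. With $\psi=|\arctan|$, we get $V(s,x)=\sum_iV_i(s,x_i)$, where
\[
V_i(s,y)=\mu^{-1}\log\E\exp\Big\{-\mu\int_s^T\psi(y+M(r))dr\Big\},\qquad M(r)=\int_s^r\sigma_i\,dW.
\]
Each $V_i(s,\cdot)$ is even and $T$-Lipschitz, and $|V_i|\le2T$. Moreover,
\begin{equation}\label{pause}
V_i(s,y)=V_i(s',y)-(s'-s)\psi(y)\quad\text{if }\sigma_i=0\text{ on }[s,s'].
\end{equation}

We also need an upper bound near $y=0$. The function
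\[
j(y)=\mu^{-1}\log\E\exp\Big\{-\mu\int_s^T\operatorname{sgn}(M(r))\arctan(y+M(r))dr\Big\}
\]
satisfies $j\ge V_i(s,\cdot)$ and $j(0)=V_i(s,0)$. Differentiating twice gives $j''\le T+\mu T^2$. By evenness,
\begin{equation}\label{even}
V_i(s,y)\le\tfrac12\big(j(y)+j(-y)\big)\le V_i(s,0)+\tfrac12(T+\mu T^2)y^2.
\end{equation}

Fix $i$ and $k$, and let $g_k(y)=V_i(s_i+\delta_k,y)-V_i(s_i+\delta_k,0)$. The coefficient $\sigma_i$ vanishes for a time $\delta_{k-1}/4$ after $s_i+\delta_k$. From \eqref{pause}, \eqref{even} and $\psi(y)\ge|y|-y^2$, we obtain
\[
g_k(y)\le-\tfrac14\delta_{k-1}|y|+Cy^2,\qquad|g_k(y)|\le T\min\{|y|,4\}.
\]
Here and below $C$ does not depend on $k$.

Let $G_k=\int_{s_i}^{s_i+\delta_k}\sigma_i\,dW$. This is a centered Gaussian variable with variance $a_k^2\le C\delta_k$. On $[5\delta_k/8,7\delta_k/8]$, concavity of $\varpi$ gives $\varsigma\ge\varpi(\delta_k)/16$. Hence $a_k\ge\sqrt{\delta_k}\,\varpi(\delta_k)/32$. Use the Markov property, and drop the nonpositive running cost on $[s_i,s_i+\delta_k]$. This gives
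\begin{align*}
V_i(s_i,0)-V_i(s_i+\delta_k,0)&\le\mu^{-1}\log\E e^{\mu g_k(G_k)}\le\E g_k(G_k)+C\,\E g_k(G_k)^2\\
&\le-\tfrac14\delta_{k-1}\E|G_k|+Ca_k^2.
\end{align*}

For the trajectory starting from $(0,0)$ we have $\bar X_i(s_i)=0$. For $l\ne i$, \eqref{pause} gives $V_l(s_i+\delta_k,\cdot)\ge V_l(s_i,\cdot)$. Consequently, for an absolute constant $c>0$,
\begin{equation}\label{lower}
V(s_i+\delta_k,\bar X(s_i))-V(s_i,\bar X(s_i))\ge c\,\delta_{k-1}\sqrt{\delta_k}\,\varpi(\delta_k)-C\delta_k\ge(ck-C)\delta_k.
\end{equation}
Thus every $s_i$ is singular. Here $\Phi=I$ and $\Gamma$ is diagonal, so $\tau_i=s_i$. By Theorem \ref{thm1} there are no other singular times, which proves (i).

If $\varpi(r)=r^\alpha$, then by \eqref{dk} the middle expression in \eqref{lower} is at least $c\,\delta_k^{1/2+\alpha+1/k}-C\delta_k$. This proves (ii). \qed

\section{Concluding remarks}

Under the assumptions of \cite{DS}, the largest possible number of exceptional times in the relation between MP and DPP equals the dimension of the state. When $b$ and $f$ are H\"older in time, singular times can occur for every H\"older exponent $\alpha<\frac12$ of $\sigma$, and they cannot occur for $\alpha>\frac12$.

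We have not decided whether singular times can occur when $\alpha=\frac12$, or whether the condition $\gamma>0$ is needed in Theorem \ref{thm3}. Theorem \ref{thm1} bounds their number by $n$ in those cases too.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm1}}

We begin with a maximal inequality that does not refer to the control problem.

\begin{mylem}\label{max}
Let $\eta,\varrho$ be progressively measurable $\R^n$-valued processes with $\E\int_t^T(|\eta|^2+|\varrho|^2)ds<\infty$. Suppose that
\begin{equation}\label{pos}
\mathcal Q(k):=\E\int_t^Tk(s)\Big\langle\varrho(s),\int_t^sk\eta\,dr\Big\rangle ds\ge0
\end{equation}
for every bounded progressively measurable real process $k$. Fix $c\in[t,T)$, and let $\xi_c=\int_t^c\eta\,dr$. Then, for every $L>0$,
\[
\PP\Big(\ip{\varrho(s)}{\xi_c}^2\le L\,|\ip{\varrho(s)}{\eta(s)}|\ \text{ for a.e. }s\in[c,T]\Big)\ge1-\frac{2\mathcal Q(\one_{[t,c]})}L.
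\]
\end{mylem}

\begin{proof}
For $M\in\mathbb N$, consider the progressively measurable set
\[
B=\big\{s>c,\ \ \ip\varrho{\xi_c}^2>L|\ip\varrho\eta|,\ \ |\ip\varrho{\xi_c}|\ge1/M,\ \ |\varrho|+|\eta|\le M\big\}.
\]
Let $\lambda=-L/\ip\varrho{\xi_c}$ on $B$, and $\lambda=0$ elsewhere. Then $\lambda$, $\lambda\varrho$ and $\lambda\eta$ are bounded, and
\begin{equation}\label{neg}
\lambda\ip\varrho{\xi_c}+\tfrac12\lambda^2\ip\varrho\eta\le-L/2\quad\text{on }B.
\end{equation}

Let $a(s)=\int_t^s\one_Bdr$, and for $0\le y<a(T)$ let $\theta(y)=\inf\{s:a(s)>y\}$. Write $A_1(y)$ and $A_2(y)$ for the values of $\lambda\varrho$ and $\lambda\eta$ at $\theta(y)$, and set both equal to zero for $y\ge a(T)$. For $y,\delta>0$, apply \eqref{pos} to
\[
k=\one_{[t,c]}+\delta^{-1}\lambda\one_{\{y<a\le y+\delta\}}.
\]
The change of variable $y'=a(s)$ gives
\[
0\le\mathcal Q(\one_{[t,c]})+\E\,\frac1\delta\int_y^{y+\delta}\Big\langle A_1(y'),\ \xi_c+\frac1\delta\int_y^{y'}A_2(y'')dy''\Big\rangle dy'.
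\]
By Fubini's theorem, almost every $y>0$ has the following two properties almost surely: it is a Lebesgue point of $A_1$ and $A_2$, and $\one_B(\theta(y))=1$ if $y<a(T)$. For such $y$, let $\delta\downarrow0$. Dominated convergence and \eqref{neg} give
\[
0\le\mathcal Q(\one_{[t,c]})+\E\ip{A_1(y)}{\xi_c+\tfrac12A_2(y)}\le\mathcal Q(\one_{[t,c]})-\frac L2\PP(a(T)>y).
\]
Let $y\downarrow0$ and then $M\to\infty$. The sets $B$ increase to $\{s>c,\ \ip\varrho{\xi_c}^2>L|\ip\varrho\eta|\}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are six steps. Throughout, we write
\[
\phi(r,w)=Y(r)+\ip{p(r)}w+\tfrac12\ip{P(r)w}w,\qquad\rho=\Phi^\top(P\bar\sigma-q).
\]

\medskip\noindent\emph{Step 1. A joint variation of the initial state and the noise.}

Fix $s\in[t,T)$, $z\in\R^n$ and a progressively measurable process $\kappa$ with $|\kappa|\le1$. Let
\[
dX'=b(r,X',\bar u)dr+\sigma(r,X',\bar u)(dW+\kappa\,dr),\qquad X'(s)=\bar X(s)+z.
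\]
Put $w=X'-\bar X$ and $\hat b=b(r,X',\bar u)-\bar b$, and define $\hat\sigma,\hat f$ in the same way. Then
\[
dw=[\hat b+\kappa(\bar\sigma+\hat\sigma)]dr+\hat\sigma\,dW.
\]
Let $\mathcal E(r)=\exp\{-\int_s^r\kappa\,dW-\frac12\int_s^r\kappa^2dr'\}$, and define
\begin{align*}
\Theta(r)&=\mathcal E(r)\exp\Big\{\mu\int_s^rf(r',X',\bar u)dr'+\mu\phi(r,w(r))\Big\},\\
S&=\mathcal E(T)\exp\Big\{\mu\int_s^Tf(r',X',\bar u)dr'+\mu h(X'(T))\Big\}.
\end{align*}
It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
d\Theta&=\mu\Theta\Big\{\kappa\big[\ip p{\bar\sigma}-Z+\ip{P\bar\sigma-q}w-\tfrac12\ip{Qw}w\big]+e\Big\}dr\\
&\quad+\Theta(\mu Z+\mu\beta-\kappa)dW,
\end{aligned}
\end{equation}
where
\begin{align*}
\beta&=\ip qw+\ip{p+Pw}{\hat\sigma}+\tfrac12\ip{Qw}w,\\
e&=\hat f+\ip{p+Pw}{\hat b}+\ip{q+Qw}{\hat\sigma}+\tfrac12\ip{P\hat\sigma}{\hat\sigma}+\mu Z\beta+\tfrac\mu2\beta^2-\ip{F_1}w-\tfrac12\ip{F_2w}w.
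\end{align*}
Expand $\hat b,\hat\sigma,\hat f$ to second order in $w$. For $|w|\le1$, this gives in particular
\[
\beta=\ip\pi w+\tfrac12\sum_ip_i\ip{\bar\sigma^i_{xx}w}w+\ip{Pw}{\bar\sigma_xw}+\tfrac12\ip{Qw}w+O\big((1+|P|)|w|^3\big).
\]
By the definitions of $F_1$ and $F_2$, the linear and quadratic terms of $e$ cancel. Hence
\begin{equation}\label{rem}
|e|\le C\Upsilon|w|^3\quad\text{if }|w|\le1,\qquad\Upsilon:=1+|P|^2+Z^2+|q|^2+|Q|^2.
\end{equation}

Work on the $\F_s$-measurable event $\{(1+|P(s)|)|z|<1\}$, and let
\[
\vartheta=\inf\{r\ge s:(1+|P(r)|)|w(r)|\ge1\}\wedge T.
\]
On $[s,\vartheta]$ we have $|\phi(r,w)|\le C$ and $\Theta\le C\mathcal E$. By Lemma \ref{mom}, the stochastic integral in \eqref{ito} stopped at $\vartheta$ is a martingale. Furthermore,
\begin{equation}\label{term}
|S-\Theta(\vartheta)|\le C\sup_r\mathcal E(r)\cdot\sup_r\big[(1+|P(r)|)|w(r)|\big]^3.
\end{equation}
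If $\vartheta=T$, this follows from Taylor's formula for $h$. If $\vartheta<T$, the last supremum is at least one, and \eqref{term} follows from the boundedness of $f$ and $h$.

\medskip\noindent\emph{Step 2. A spatial estimate that is uniform in time.}

We claim that there is a finite random variable $K$ such that, almost surely,
\begin{equation}\label{space}
V(s,\bar X(s)+z)\le\phi(s,z)+K|z|^3\quad\text{for all }s\in[t,T],\ z\in\R^n.
\end{equation}
This is the spatial superjet inclusion of \cite[Theorem 4.1]{DS} with a uniform remainder.

Take $\kappa=0$ in Step 1, so that $\E[\sup_r|w|^6\mid\F_s]\le C|z|^6$. Put
\[
\Xi=\int_t^T\Upsilon\,dr+\sup_r(1+|P(r)|)^3,\qquad K_s=\E[\Xi^2\mid\F_s]^{1/2}.
\]
On $\{(1+|P(s)|)|z|<1\}$, Lemma \ref{dpp}, \eqref{ito}--\eqref{term} and the Cauchy--Schwarz inequality give
\[
e^{\mu V(s,\bar X(s)+z)}\le\E[S\mid\F_s]\le e^{\mu\phi(s,z)}+CK_s|z|^3.
\]
Since $|\phi(s,z)|\le C$ there, we obtain $V(s,\bar X(s)+z)-\phi(s,z)\le CK_s|z|^3$. On the complementary event, the boundedness of $V$, $Y$ and $p$ gives
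\[
V(s,\bar X(s)+z)-\phi(s,z)\le C(1+|P(s)|)^3|z|^3\le CK_s|z|^3.
\]
The martingale $K_s^2$ has continuous paths, so $K=C\sup_sK_s$ is finite. This proves \eqref{space} for rational $(s,z)$, and then for all $(s,z)$ by continuity.

\medskip\noindent\emph{Step 3. First and second variations with respect to the noise.}

Take $s=t$, $z=0$ and $\kappa=\epsilon k$ with small $\epsilon>0$. Here $k=\sum_ik_i\one_{(t_i,t_{i+1}]}$ is a simple process, with $k_i$ bounded and $\F_{t_i}$-measurable. Under $\mathcal E(T)\PP$, the process $W'=W+\epsilon\int_t^\cdot k\,dr$ is a Brownian motion. Induction over the intervals $(t_i,t_{i+1}]$ shows that $W'$ and $W$ generate the same augmented filtration. Hence $\bar u$, together with this measure and $W'$, belongs to $\mathcal U^w[t,T]$, and its state is $X'$. It follows that
\[
\E S\ge e^{\mu V(t,x)}=\Theta(t).
\]

Standard estimates for stochastic differential equations show that, as $\epsilon\downarrow0$,
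\[
\sup_r\Big|\epsilon^{-1}w(r)-\Phi(r)\int_t^rk\eta\,dr'\Big|\longrightarrow0\quad\text{in every }L^m(\Omega),\ m<\infty.
\]
Therefore \eqref{ito}--\eqref{term} yield
\begin{equation}\label{var}
0\le\epsilon\,\E\int_t^\vartheta\Theta k\big[\ip p{\bar\sigma}-Z+\ip{P\bar\sigma-q}w\big]dr+O(\epsilon^3).
\end{equation}
Moreover, $\Theta\one_{[t,\vartheta]}$ converges, uniformly in time and in every $L^m(\Omega)$, to
\[
\Theta_0(r)=\exp\Big\{\mu\int_t^r\bar f\,dr'+\mu Y(r)\Big\}.
\]
This process lies between two positive constants.

Divide \eqref{var} by $\epsilon$, let $\epsilon\downarrow0$, and use both $k$ and $-k$. Since $k$ is an arbitrary simple process, we obtain
\begin{equation}\label{Z}
Z=\ip p{\bar\sigma}\quad\text{a.e.\ on }[t,T]\times\Omega.
\end{equation}
Now insert \eqref{Z} in \eqref{var} and divide by $\epsilon^2$. The limit is \eqref{pos}, with $\eta$ as in \eqref{gram} and $\varrho=\Theta_0\rho$. Both processes are square integrable by Lemma \ref{mom}. By approximation and dominated convergence, \eqref{pos} extends to all bounded progressively measurable $k$.

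\medskip\noindent\emph{Step 4. Bounds between the rank jumps.}

By Lemma \ref{max} and the bounds on $\Theta_0$, almost surely each rational $c\in[t,T)$ admits a finite $L_c$ with
\begin{equation}\label{Lc}
\ip{\rho(r)}{\xi_c}^2\le L_c|\ip{\rho(r)}{\eta(r)}|\quad\text{for a.e. }r\in[c,T].
\end{equation}
Fix such a path, and let $R(s)$ be the range of $\Gamma(s)$. A vector is orthogonal to $R(s)$ if and only if it is orthogonal to $\eta(r)$ for a.e.\ $r\le s$. So $R(s)$ increases with $s$, contains $\eta(r)$ for a.e.\ $r\le s$, and is spanned by the $\xi_c$ with rational $c\in[t,s]$.

Let $s\in[t,T)\setminus\mathcal N$. Then $R(\cdot)$ is constant on a neighborhood $[s',s'']$ of $s$ in $[t,T]$. Let $\Pi$ be the orthogonal projection onto this subspace. Choose a basis of the subspace among the $\xi_c$ with $c\le s'$; the basis is empty if the subspace is zero. Summing \eqref{Lc} over the basis, we find a finite $L'$ such that
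\[
|\Pi\rho|^2\le L'|\ip\rho\eta|=L'|\ip{\Pi\rho}\eta|\le L'|\Pi\rho|\,|\eta|\quad\text{a.e.\ on }[s',s''].
\]
Thus
\begin{equation}\label{loc}
\Pi\eta=\eta\quad\text{and}\quad|\Pi\rho|\le L'|\eta|\quad\text{a.e.\ on }[s',s''].
\end{equation}

By \eqref{H1} and \eqref{Z},
\[
\HH_1=\ip p{\bar b}+\bar f+\frac\mu2\ip p{\bar\sigma}^2+\frac12\ip{P\bar\sigma}{\bar\sigma}-\ip\rho\eta\quad\text{a.e.}
\]
The paths of $p,P,\bar b,\bar\sigma,\bar f,\eta$ are bounded. Hence $\HH_1$ is essentially bounded on $[s',s'']$, and $\HH_1^-(s)$ is finite.

We shall use the optional section theorem \cite[Chapter IV]{HWY92}. It says that if an optional subset of $[t,T)\times\Omega$ projects onto an event of positive probability, then there is a stopping time $\theta\le T$ with $\PP(\theta<T)>0$ whose graph over $\{\theta<T\}$ lies in that subset. Apply it to $\{s\notin\mathcal N,\ |\HH_1^*(s)|=\infty\}$. By \eqref{version}, no such stopping time exists. This proves (i).

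\medskip\noindent\emph{Step 5. Expansion at a stopping time.}

For $s\in[t,T)\setminus\mathcal N$, $0<\delta<T-s$ and $z\in\R^n$, write $z_s=z\one_{\{s>\tau_n\}}$ and
\[
\Lambda(s;\delta,z)=\frac{V(s+\delta,\bar X(s)+z_s)-\phi(s,z_s)+\delta\HH_1^*(s)}{\delta+|z_s|^2},\qquad
\Lambda(s)=\limsup_{\delta\downarrow0,\ z\to0}\Lambda(s;\delta,z).
\]
By continuity of $V$, the upper limit can be taken over rational $(\delta,z)$, so $\Lambda(\cdot)$ is optional. We claim that, almost surely,
\begin{equation}\label{claim}
\Lambda(s)\le0\quad\text{for all }s\in[t,T)\setminus\mathcal N.
\end{equation}

Suppose not. The section theorem provides $c>0$ and a stopping time $\theta$ with $\PP(\theta<T)>0$, such that $\theta\notin\mathcal N$ and $\Lambda(\theta)>2c$ on $\{\theta<T\}$. Let $\Pi$ now be the projection onto $R(\theta)$. For $M\in\mathbb N$, define the stopping time
\[
\theta_M=\inf\Big\{r\ge\theta:\int_\theta^r\one_{\{\Pi\eta\ne\eta\text{ or }|\eta|+|\Pi\rho|>M\}}dr'>0\Big\}\wedge T.
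\]
By \eqref{loc}, we can fix $M$ so that the event
\[
B=\{\theta<\theta_M,\ |\Phi^{-1}(\theta)|\le M\}\in\F_\theta
\]
has positive probability. We work under $\PP(\cdot\mid B)$ until the claim is proved. The increments of $W$ after $\theta$ remain Brownian.

By enumerating the rational pairs, choose $\F_\theta$-measurable $(\delta_j,z_j)$ such that $z_j=0$ on $\{\theta\le\tau_n\}$ and
\begin{equation}\label{seq}
0<\delta_j<T-\theta,\qquad\epsilon_j^2:=\delta_j+|z_j|^2\le1/j,\qquad\Lambda(\theta;\delta_j,z_j)>2c.
\end{equation}
Let $I_j=[\theta,\theta+\delta_j]$. We write $O_P(a_j)$ for random variables whose quotients by $a_j$ are bounded in probability, and $o_P(a_j)$ if the quotients tend to zero in probability. For positive $\F_\theta$-measurable $a_j$, a stochastic integral over $I_j$ with quadratic variation $O_P(a_j^2)$ has supremum $O_P(a_j)$, and likewise with $o_P$. This follows from Lenglart's inequality.

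On $I_j$, put $w_j(r)=z_j+\bar X(\theta)-\bar X(r)$. Then $\sup_{I_j}|w_j|=O_P(\epsilon_j)$. By It\^o's formula and \eqref{Z},
\begin{align*}
d\phi(r,w_j)&=-\HH_1dr-\ip{P\bar\sigma-q}{w_j}dW\\
&\quad-\ip{F_1+P\bar b+Q\bar\sigma}{w_j}dr-\tfrac12\ip{F_2w_j}{w_j}dr+\tfrac12\ip{Qw_j}{w_j}dW.
\end{align*}
By \eqref{Z}, $Z$ has essentially bounded paths. Hence $F_1+P\bar b+Q\bar\sigma$ and $Q$ have square integrable paths, and $F_2$ has integrable paths. It follows that each term in the second line integrates over $I_j$ to $o_P(\epsilon_j^2)$. For the first of them, use the Cauchy--Schwarz inequality and $\delta_j\le\epsilon_j^2$.

Next, $d\Phi^{-1}=\Phi^{-1}[(\bar\sigma_x^2-\bar b_x)dr-\bar\sigma_xdW]$. The product rule therefore gives
\[
\sup_{I_j}|\Phi^{-1}w_j-y_j|=O_P(\epsilon_j^2),\qquad y_j(r):=\Phi^{-1}(\theta)z_j-\int_\theta^r\eta\,dW.
\]
We have $\ip{P\bar\sigma-q}{w_j}=\ip\rho{\Phi^{-1}w_j}$, and $\int_{I_j}|\rho|^2dr\to0$ almost surely. So replacing $\Phi^{-1}w_j$ by $y_j$ in the stochastic integral costs $o_P(\epsilon_j^2)$. Apply \eqref{space} at time $\theta+\delta_j$, with $z=w_j(\theta+\delta_j)$. We obtain
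\begin{equation}\label{exp}
\Lambda(\theta;\delta_j,z_j)\le\epsilon_j^{-2}\int_{I_j}\big(\HH_1^*(\theta)-\HH_1(r)\big)dr-\epsilon_j^{-2}\int_{I_j}\ip\rho{y_j}dW+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 6. Conclusion.}

By \eqref{version}, the first term on the right of \eqref{exp} has a nonpositive upper limit, almost surely.

On $[\theta,\theta_M]$ we have $y_j\in R(\theta)$. Indeed, $\Pi\eta=\eta$ a.e.\ on this interval, and $z_j=0$ unless $R(\theta)=\R^n$. Also, $\theta+\delta_j\le\theta_M$ for all large $j$. Hence the second term is eventually equal to
\[
N_j=-\epsilon_j^{-2}\int_\theta^{(\theta+\delta_j)\wedge\theta_M}\ip{\Pi\rho}{y_j}dW.
\]
The definitions of $\theta_M$ and $B$ give $\E N_j=0$ and $\E N_j^2\le M^4$. On the other hand, \eqref{seq} and \eqref{exp} imply $\PP(N_j\le c)\to0$. Thus
\[
0=\E N_j\ge c\,\PP(N_j>c)-M^2\,\PP(N_j\le c)^{1/2}\longrightarrow c,
\]
a contradiction. This proves \eqref{claim}.

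Since $\phi(s,0)=V(s,\bar X(s))$, \eqref{claim} gives the superjet inclusions in (ii) and (iii). In (iii), increments with $\delta=0$ are covered by \eqref{space}.

Finally, let $(a,\xi,A)$ belong to the joint subjet at a time $s>\tau_n$. Comparing the lower and upper expansions gives
\[
(a+\HH_1^*(s))\delta+\ip{\xi-p(s)}z+\tfrac12\ip{(A-P(s))z}z\le o(\delta+|z|^2).
\]
Hence $a\le-\HH_1^*(s)$, $\xi=p(s)$ and $A\le P(s)$. The same comparison with $z=0$ gives the subjet inclusion in (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
Since $V$ is bounded, it suffices to estimate $v$ in \eqref{v}. In this proof, $X$, $b$ and $\sigma$ denote the enlarged state and coefficients of Section \ref{mayer}, and we identify $x$ with $(x,0)$. Constants depend only on $N$ and the data. Put
\[
\nu=\min\{\gamma,\alpha-\tfrac12\},\qquad\nu_0=\min\{\nu,0\}.
\]
In the first case of the theorem $\nu=\alpha-\frac12<0$, and in the second $\nu>0$. We must show that
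\begin{equation}\label{goal}
|v(t+\delta,x)-v(t,x)|\le C\delta^{1+\nu_0}\quad\text{for }0<\delta\le T-t,\ |x|\le N.
\end{equation}

\medskip\noindent\emph{Step 1. Reductions.}

It\^o's formula gives $|v(s,x)-\Psi(x)|\le C(T-s)$. This proves \eqref{goal} when $\delta>(T-t)/2$, so assume $\delta\le(T-t)/2$.

Take any control on $[t+\delta,T]$, and let $j(y)$ be its cost $\E\Psi(X(T))$ from the enlarged initial state $y$. The gradient of $j$ is bounded and Lipschitz, uniformly in the control. Precede this control by a constant one on $[t,t+\delta]$, driven by independent noise. Then $v(t,x)\le\E j(X(t+\delta))\le j(x)+C\delta$. Taking the infimum gives
\[
v(t,x)\le v(t+\delta,x)+C\delta.
\]

It remains to bound $v(t+\delta,x)$ from above. Fix a control $u$ on $[t,T]$, with state $X$, such that
\begin{equation}\label{near}
\E\Psi(X(T))\le v(t,x)+\delta^{1+\nu}.
\end{equation}
Bars now denote evaluation along $(X,u)$.

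\medskip\noindent\emph{Step 2. Linearization.}

For progressively measurable processes $\beta,\zeta$, put
\[
\|(\beta,\zeta)\|=\Big\|\int_t^T|\beta|dr+\Big(\int_t^T|\zeta|^2dr\Big)^{1/2}\Big\|_{L^4(\Omega)}.
\]
Let $X'$ and $X^1$ solve
\begin{align*}
dX'&=[b(r,X',u)+\beta]dr+[\sigma(r,X',u)+\zeta]dW,&X'(t)&=x,\\
dX^1&=[\bar b_xX^1+\beta]dr+[\bar\sigma_xX^1+\zeta]dW,&X^1(t)&=0.
\end{align*}
The Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\big\|\sup_r(|X'-X|+|X^1|)\big\|_{L^4}\le C\|(\beta,\zeta)\|,\qquad
\big\|\sup_r|X'-X-X^1|\big\|_{L^2}\le C\|(\beta,\zeta)\|^2.
\]
So the linear functional $\mathcal L(\beta,\zeta)=\E\ip{\Psi_x(X(T))}{X^1(T)}$ satisfies
\begin{equation}\label{lin}
|\mathcal L(\beta,\zeta)|\le C\|(\beta,\zeta)\|,\qquad
|\E\Psi(X'(T))-\E\Psi(X(T))-\mathcal L(\beta,\zeta)|\le C\|(\beta,\zeta)\|^2.
\end{equation}
When $\beta=0$, we have $|\E X^1(T)|\le C(T-t)\|(0,\zeta)\|$. Since $\|\Psi_x(X(T))-\Psi_x(x)\|_{L^2}\le C\sqrt{T-t}$, it follows that
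\begin{equation}\label{short}
|\mathcal L(0,\zeta)|\le C\sqrt{T-t}\,\|(0,\zeta)\|.
\end{equation}

For $0<\ell\le T-t$, write $\one_\ell=\one_{[t,t+\ell]}$, and define
\[
m(\ell)=\ell^{-1}\mathcal L(\one_\ell\bar b,\tfrac12\one_\ell\bar\sigma),\qquad M(\ell)=1+|m(\ell)|.
\]
By \eqref{lin} and \eqref{short},
\begin{equation}\label{mb}
|\mathcal L(\one_\ell\bar b,0)|\le C\ell,\qquad|\mathcal L(0,\one_\ell\bar\sigma)|\le C\ell M(\ell),\qquad M(\ell)\le C\ \text{ if }\ell\ge\tfrac{T-t}2.
\end{equation}

\medskip\noindent\emph{Step 3. Time changes.}

Let $0<\lambda\le\frac12$. Let $\varphi:[t,T]\to[t,T]$ be continuous and piecewise linear, equal to the identity on $[t+\ell,T]$, and such that $|\varphi'-1|\le\lambda$. Solve
\[
dX'=\varphi'\,b(\varphi(r),X',u)dr+\sqrt{\varphi'}\,\sigma(\varphi(r),X',u)dW,\qquad X'(t)=x.
\]
Then $X'\circ\varphi^{-1}$ is the state from $(\varphi(t),x)$ for the control $u\circ\varphi^{-1}$ and the Brownian motion $\int_t^{\varphi^{-1}(\cdot)}\sqrt{\varphi'}\,dW$. This is an admissible choice, so $v(\varphi(t),x)\le\E\Psi(X'(T))$.

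The process $X'$ has the form considered in Step 2, with
\[
\beta=\varphi'b(\varphi(r),X',u)-b(r,X',u),\qquad\zeta=\sqrt{\varphi'}\,\sigma(\varphi(r),X',u)-\sigma(r,X',u).
\]
These processes vanish after $t+\ell$, and $|\varphi(r)-r|\le\ell$. Assumption 4 and the moment bounds for $X'$ give
\[
\|(\beta,\zeta)\|\le C\big(\lambda\sqrt\ell+\ell^{1+\gamma}+\ell^{\frac12+\alpha}\big)\le C\big(\lambda\sqrt\ell+\ell^{1+\nu}\big).
\]
Put $\beta_0=(\varphi'-1)\bar b$ and $\zeta_0=(\sqrt{\varphi'}-1)\bar\sigma$. Then
\[
\|(\beta-\beta_0,\zeta-\zeta_0)\|\le C\ell^{1+\nu}+C\lambda\sqrt\ell\,\big\|\sup_r|X'-X|\big\|_{L^4}\le C(\lambda^2\ell+\ell^{1+\nu}).
\]
For $\ell\ge\delta$, we conclude from \eqref{near} and \eqref{lin} that
\begin{equation}\label{tc}
v(\varphi(t),x)-v(t,x)\le\mathcal L(\beta_0,\zeta_0)+C(\lambda^2\ell+\ell^{1+\nu}).
\end{equation}

\medskip\noindent\emph{Step 4. Iteration over dyadic scales.}

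Take $\varphi'=1\pm\lambda(2\one_{\ell/2}-\one_\ell)$. Then $\varphi(t)=t$, so the left side of \eqref{tc} is zero. Moreover,
\[
\sqrt{\varphi'}-1=\pm\tfrac\lambda2(2\one_{\ell/2}-\one_\ell)+c_1\one_{\ell/2}+c_2\one_\ell
\]
with constants $|c_1|,|c_2|\le C\lambda^2$. By \eqref{mb},
\[
\mathcal L(\beta_0,\zeta_0)\le\pm\lambda\ell\,[m(\ell/2)-m(\ell)]+C\lambda^2\ell\,[M(\ell/2)+M(\ell)].
\]
Using both signs in \eqref{tc}, we find $C_0\ge1$ such that
\[
|m(\ell/2)-m(\ell)|\le C_0\lambda[M(\ell/2)+M(\ell)]+C_0\lambda^{-1}\ell^\nu.
\]
Hence, for $\delta\le\ell\le T-t$ and $0<\lambda\le1/(2C_0)$,
\begin{equation}\label{rec}
M(\ell/2)\le(1+4C_0\lambda)M(\ell)+2C_0\lambda^{-1}\ell^\nu.
\end{equation}

Choose $\ell_0\in(\frac{T-t}2,T-t]$ so that the sequence $\ell_k=2^{-k}\ell_0$ passes through $2\delta$, and iterate \eqref{rec} down to that scale. By \eqref{mb}, $M(\ell_0)\le C$.

If $\nu>0$, use $\lambda_k=(\ell_k/T)^{\nu/2}/(2C_0)$ at scale $\ell_k$. Both $\sum_k\lambda_k$ and $\sum_k\lambda_k^{-1}\ell_k^\nu$ are bounded by a constant, so $M(2\delta)\le C$.

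If $\nu<0$, use a fixed $\lambda$ so small that $2^\nu(1+4C_0\lambda)<1$. Multiplying \eqref{rec} by $(\ell/2)^{-\nu}$ shows that $\ell_k^{-\nu}M(\ell_k)$ stays bounded.

In both cases $M(2\delta)\le C\delta^{\nu_0}$. Finally, take $\ell=2\delta$, $\lambda=\frac12$ and $\varphi'=1-\frac12\one_\ell$, so that $\varphi(t)=t+\delta$. Then \eqref{tc} and \eqref{mb} give
\[
v(t+\delta,x)-v(t,x)\le C\delta M(2\delta)+C\delta^{1+\nu}\le C\delta^{1+\nu_0}.
\]
Together with Step 1, this proves \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B81} J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions, \emph{Z. Wahrsch. Verw. Gebiete}, 56 (1981), 469--505.

\bibitem{BCQ10} R. Buckdahn, P. Cannarsa and M. Quincampoix, Lipschitz continuity and semiconcavity properties of the value function of a stochastic control problem, \emph{NoDEA Nonlinear Differential Equations Appl.}, 17 (2010), 715--728.

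\bibitem{BHL12} R. Buckdahn, J. Huang and J. Li, Regularity properties for general HJB equations: a backward stochastic differential equation method, \emph{SIAM J. Control Optim.}, 50 (2012), 1466--1501; arXiv:1202.1432.

\bibitem{DS} H. Dong and J. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework, arXiv:2602.05361, 2026.

\bibitem{HWY92} S. He, J. Wang and J. Yan, \emph{Semimartingale Theory and Stochastic Calculus}, Science Press and CRC Press, 1992.

\bibitem{HJX22} M. Hu, S. Ji and R. Xu, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic generators, \emph{SIAM J. Control Optim.}, 60 (2022), 1791--1818.

\bibitem{HJX20} M. Hu, S. Ji and X. Xue, Stochastic maximum principle, dynamic programming principle, and their relationship for fully coupled forward-backward stochastic controlled systems, \emph{ESAIM Control Optim. Calc. Var.}, 26 (2020), Paper 81.

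\bibitem{JS71} D. H. Jacobson and J. L. Speyer, Necessary and sufficient conditions for optimality for singular control problems: a limit approach, \emph{J. Math. Anal. Appl.}, 34 (1971), 239--266.

\bibitem{M21} J. Moon, Generalized risk-sensitive optimal control and Hamilton--Jacobi--Bellman equation, \emph{IEEE Trans. Automat. Control}, 66 (2021), 2319--2325.

\bibitem{NSW17} T. Nie, J. Shi and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, \emph{SIAM J. Control Optim.}, 55 (2017), 3258--3294.

\bibitem{SW} W. Stannat and L. Wessels, Necessary and sufficient conditions for optimal control of semilinear stochastic partial differential equations, arXiv:2112.09639.

\bibitem{W72} J. C. Willems, Dissipative dynamical systems, Parts I and II, \emph{Arch. Rational Mech. Anal.}, 45 (1972), 321--393.

\bibitem{YZ99} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

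\bibitem{Z90} X. Y. Zhou, The connection between the maximum principle and dynamic programming in stochastic control, \emph{Stochastics Stochastics Rep.}, 31 (1990), 1--13.

\bibitem{Z91} X. Y. Zhou, A unified treatment of maximum principle and dynamic programming in stochastic controls, \emph{Stochastics Stochastics Rep.}, 36 (1991), 137--161.

\end{thebibliography}

\end{document}
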